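# Tight Bounds on Darwiche and Pearl's First Two Postulates in Iterated Belief Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan et al. transferred the Darwiche–Pearl postulates to belief update, using belief states that carry one partial preorder for each believed world. They showed that (C3) and (C4) can always be met, whereas (C1) and (C2) cannot. This paper determines how much of the latter two can be kept. Suppose that an update takes a state with $k$ believed worlds to one with $m$, and count second inputs up to equivalence. In the worst case over states, first inputs and finite languages, the best attainable fraction of instances of (C1) is exactly $2^{-m}+\prod_{i=1}^k(1-2^{-m_i})$, where the $m_i$ split $m$ as evenly as possible. For (C2) it is exactly $2^{-\max(k-m,0)}$. One operator attains both values and also satisfies (C3) and (C4). We further construct, for large $k$ and large languages, states from which every operator satisfies only a $2^{-\Theta(k)}$ fraction of all instances of (C1). Finally, deciding whether an explicitly listed state is compatible with (C1) is $\Pi_2^p$-complete, already for two believed worlds.

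## Introduction

Belief revision (Alchourrón, Gärdenfors, and Makinson 1985) incorporates information about an unchanged world, and belief update (Katsuno and Mendelzon 1991) incorporates the outcome of a change. Neither theory constrains how one change affects the next. For revision, Darwiche and Pearl (1997) added four postulates, known as the DP postulates. The first two say that an input leaves no trace when the next input entails it (C1) or contradicts it (C2).

Rodrigues (2015) and Fermé and Gonçalves (2023) adapted these postulates to update. Guan et al. (2023) required each update to start from the agent's latest beliefs, and developed a semantics for this requirement (see also Fang et al. 2024). In it, they gave an operator satisfying (C3) and (C4), and an eight-world state from which neither (C1) nor (C2) can be satisfied. They attributed the failure to a change in the number of believed worlds, and hence of preorders.

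A counterexample shows that some instance of a postulate must fail. It leaves open whether a good operator could satisfy nearly all instances. Moreover, the number of preorders need not change for (C1) to fail.

**Example 1.** A parcel lies in one of eight bays, and we believe it to be in $w_1$ or $w_2$. A robot is told to bring it to one of $t_1,t_2,a,b,y$. Its preferences among these bays depend on the starting point:

- from $w_1$: $t_1<a<y<b$;
- from $w_2$: $t_1<b<y<a$.

In both cases $t_2$ is incomparable with the other four. We come to believe that the parcel is in $t_1$ or $t_2$, so the new state again has two preorders.

Consider the second instructions $\{t_2,a,y\}$, $\{t_2,b,y\}$ and $\{t_2,a,b,y\}$. By (C1), $y$ must be a possible outcome of the first two and not of the third. A parcel in $t_2$ stays there in all three cases. The preorder of $t_1$ must therefore make $y$ minimal in the first two sets but not in their union, which is impossible. ∎

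This paper measures the incompatibility exactly. We first give an operator with an explicit guarantee on the fraction of instances of (C1) and (C2) that it satisfies. We then prove that no operator has a better worst-case guarantee, for any numbers $k$ and $m$ of believed worlds before and after the update. When $m=k$, all of (C2) can be kept, but only a fraction $2^{1-k}$ of (C1) can be guaranteed. For large $k$, guaranteeing nearly all of (C1) requires $m$ to be at least about $k\log_2k$. Next, we show that almost all instances of (C1) can be lost even when the first input is random. Finally, we determine the complexity of recognizing the states at which none of (C1) has to be given up. Proofs are in the appendix.

## Formal Preliminaries

Let $\mathcal M$ be the set of worlds of a finite propositional language, and let $[\phi]$ be the set of models of $\phi$. Minimal elements of a preorder depend only on its strict part. We therefore work with strict partial orders and call them *orders*. When $u<v$, we say that $u$ *precedes* $v$. An order is *faithful to* $w$ if $w$ precedes every other world.

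Fix $p\in(0,1)$. A *$p$-random subset* of a set contains each element independently with probability $p$.

## Background

### Update on Belief States

Following Guan et al. (2023), a belief state $S$ has a belief set $\mathtt B(S)$, whose models we call its *believed worlds*. Each believed world $w$ carries an order $<^S_w$ on $\mathcal M$ that is faithful to $w$. Each such order must also occur as the only order of some state. For $X\subseteq\mathcal M$, put

$$C_S(X)=\bigcup_{w\in[\mathtt B(S)]}\min(X,<^S_w).$$

An *update operator* maps $S$ and $\phi$ to a state $S\triangledown\phi$ with $[\mathtt B(S\triangledown\phi)]=C_S([\phi])$. We take this as the definition. Theorem 4 of Guan et al. characterizes these operators by the modified KM postulates (U1▽)–(U8▽). As in their proof, the component states in (U8▽) are understood to be independent of the input.

A *successor* of $S$ for $F\subseteq\mathcal M$ is any collection of faithful orders indexed by $C_S(F)$. Our lower bounds hold for all successors, so they do not depend on what else a state records. In constructions we identify a state with its collection of orders. Inconsistency is represented by the empty collection. States and first inputs are otherwise assumed consistent.

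### The Iterated Postulates

For $F=[\phi]$ and $S'=S\triangledown\phi$, the postulates read as follows.

- **(C1▽)** If $X\subseteq F$, then $C_{S'}(X)=C_S(X)$.
- **(C2▽)** If $X\cap F=\emptyset$, then $C_{S'}(X)=C_S(X)$.
- **(C3▽)** If $C_S(X)\subseteq F$, then $C_{S'}(X)\subseteq F$.
- **(C4▽)** If $C_S(X)\cap F\ne\emptyset$, then $C_{S'}(X)\cap F\neq\emptyset$.
- **(Lex▽)** If $X\cap F\neq\emptyset$, then $C_{S'}(X)\subseteq F$.

Guan et al. split each of the first two equalities into a *Forth* part, $C_S(X)\subseteq C_{S'}(X)$, and a *Back* part, which is the reverse inclusion.

**Theorem 1** (Guan et al. 2023). *Postulate (Lex▽) implies (C3▽) and (C4▽), and some update operator satisfies it. For each of (C1▽) and (C2▽), there are a state and an input for which every successor violates that postulate.*

## An Operator with Quantitative Guarantees

**Definition 1.** Let $S'$ be a successor of $S$ for $F$. Its *score* $\sigma_1$ is the probability that $C_{S'}(X)=C_S(X)$ for a $p$-random $X\subseteq F$. The score $\sigma_2$ is defined in the same way for $X\subseteq\mathcal M\setminus F$.

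For $p=1/2$, the scores are the fractions of relevant second inputs, up to equivalence, for which (C1▽) and (C2▽) hold.

Given $k,m\ge1$, write $m=m_1+\dots+m_k$ with nonnegative integers that differ by at most one. Define

$$\rho_1(k,m)=p^m+\prod_{i=1}^k(1-p^{m_i}),\qquad \rho_2(k,m)=p^{\max(k-m,0)}.$$

Like the operator $\triangledown_1$ of Guan et al. and lexicographic revision (Nayak, Pagnucco, and Peppas 2003), our operator puts the models of the input first. In addition, it deals out the old orders to the newly believed worlds in rotation.

**Definition 2.** Let $F=[\phi]$ and $T=C_S(F)=\{t_1,\dots,t_m\}$. List the believed worlds of $S$ as $w_1,\dots,w_k$, with those in $F$ first, and write $<_i$ for the order of $w_i$. Let $R=\{w_i:i>m\}$, and let $c(j)\in\{1,\dots,k\}$ be congruent to $j$ modulo $k$. In $S\triangledown_2\phi$, the order of $t_j$ consists of three consecutive layers:

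1. the world $t_j$;
2. the set $F\setminus\{t_j\}$, ordered by $<_{c(j)}$;
3. the set $\mathcal M\setminus F$, in which $u$ precedes $v$ iff $u<_{c(j)}v$ and $v\notin R$.

**Example 2.** In Example 1, $t_1$ inherits the preferences of $w_1$, and $t_2$ inherits those of $w_2$. Postulate (C1▽) then holds whenever the second instruction allows both $t_1$ and $t_2$, or neither. This covers half of the instances.

**Theorem 2.** *The operator $\triangledown_2$ satisfies (Lex▽), (C3▽), (C4▽), and the Back parts of (C1▽) and (C2▽). Whenever it takes a state with $k\geq 1$ believed worlds to one with $m\geq1$, its scores satisfy $\sigma_1\ge\rho_1(k,m)$ and $\sigma_2\ge\rho_2(k,m)$.*

## Incompatibility Results

### Optimality of the Guarantees

A successor is free to use entirely new orders, to violate the other postulates, and to concentrate on one score. In the worst case, none of this helps.

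**Theorem 3.** *Let $k,m\ge1$, $p\in(0,1)$ and $d\in\{1,2\}$. There is $\gamma>0$ such that every sufficiently large finite language has a state $S$ with $k$ believed worlds and a set $F$ with $|C_S(F)|=m$, for which every successor satisfies*

$$\sigma_d\le\rho_d(k,m)+e^{-\gamma|\mathcal M|}.$$

Thus $\rho_1$ and $\rho_2$ are the exact worst-case optima, and they can be attained together. Table 1 shows their behaviour for $p=1/2$.

| Believed worlds after the update | (C1▽) | (C2▽) |
|---|---|---|
| $m<k$ | $2^{-m}$ | $2^{m-k}$ |
| $m=k$ | $2^{1-k}$ | $1$ |
| $k\le m\le(1-\delta)k\log_2k$ | tends to $0$ | $1$ |
| $m\ge(1+\delta)k\log_2k$ | tends to $1$ | $1$ |

*Table 1: Optimal guaranteed fractions. In the last two rows, $\delta\in(0,1)$ is fixed and $k\to\infty$.*

Every successor satisfies (C1▽) on the inputs that contain all of $T=C_S(F)$, and these form a fraction $2^{-m}$. The first row therefore says that losing a single preorder can leave almost nothing beyond these automatic instances.

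The two postulates differ because of faithfulness. A second input under (C2▽) excludes all of $T$, so all $m$ new orders are available. Under (C1▽), the order of $t\in T$ returns only $t$ unless the input excludes $t$. Each old order must then have enough copies that one of them is likely to be available, which accounts for the factor $\log_2k$. The main step in Theorem 3 is a construction in which no new order can stand in for two old ones.

### Random First Inputs

The first input in Theorem 3 is chosen adversarially. We now count all pairs $X\subseteq F\subseteq\mathcal M$, with one fixed sentence representing each set.

**Theorem 4.** *There is a constant $\beta>0$ with the following property. For every sufficiently large $k$, and every finite language sufficiently large in terms of $k$, there is a state with $k$ believed worlds from which every update operator satisfies (C1▽) on at most a fraction $e^{-\beta k}$ of the pairs $X\subseteq F$.*

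This is tight up to the value of $\beta$. Every operator succeeds when $X$ contains all $k$ believed worlds, and such pairs form a fraction $3^{-k}$.

## The Complexity of Compatibility

One response to these bounds is to admit only states at which (C1▽) can be kept in full. Call a successor for $F$ *exact* if it satisfies (C1▽) for every $X\subseteq F$. Call $S$ *compatible* if it belongs to the state space of some update operator that satisfies (C1▽) at all of its states.

In the next theorem, worlds, orders and inputs are listed explicitly, so the hardness does not come from propositional reasoning. In this representation, $\triangledown_2$ is computable in polynomial time.

**Theorem 5.** *Every state with one believed world is compatible. The following hold both for arbitrary states and for states with exactly two believed worlds.*

1. *Deciding whether $S$ has an exact successor for a given $F$ is NP-complete.*
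2. *Deciding whether $S$ is compatible is $\Pi_2^p$-complete.*
3. *Unless P = NP, no polynomial-time algorithm returns an exact successor for every compatible $S$ and every nonempty $F$.*

## Discussions

The closest earlier results are those of Guan et al. (2023) and Fang et al. (2024), which establish compatibility or incompatibility qualitatively. Theorem 2 strengthens the positive half of Theorem 1, and Theorems 3 and 4 strengthen its negative half. We know of no earlier quantitative bounds or complexity results for this compatibility question. In the approach of Rodrigues (2015), the second update is computed from the initial belief set, so the loss measured here does not arise.

The functions $C_S$ are path-independent choice functions (Plott 1973; Aizerman and Malishevski 1981). It is well known that the choices of two opposite three-element chains cannot be reproduced by one order (see Danilov and Koshevoy 2005). This pattern underlies both the counterexample of Guan et al. and Example 1. Our use of small certificates in Lemma 2 is inspired by the coding argument of Paturi, Pudlák, and Zane (1999). The reduction for Theorem 5 is inspired by list colouring (Erdős, Rubin, and Taylor 1979).

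Our hard states use preorders that are not total. Theorem 2 applies to initial states with total preorders as well, but we do not claim that it is optimal for them.

## Conclusions

We have determined the exact worst-case fractions of (C1▽) and (C2▽) that iterated update can retain in the partial-preorder semantics. One simple operator attains both while satisfying (C3▽) and (C4▽). Restricting attention to states compatible with (C1▽) has a computational price: recognizing them is $\Pi_2^p$-complete, and updating them exactly is NP-hard. The optimal fractions for total preorders remain open.

## Appendix: Supplemental Proofs

We use two elementary facts about sets $X\subseteq F$. First, $C_S(F)\cap X\subseteq C_S(X)$. Second, if $C_S(F)\subseteq X$, then $C_S(X)=C_S(F)$. The second holds because, in each order, every non-minimal element of $F$ is preceded by a minimal one.

### Proof of Theorem 2

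Each layer in Definition 2 carries a strict partial order, so the result is an order faithful to $t_j$. As $F$ precedes its complement, (Lex▽) holds. Theorem 1 then gives (C3▽) and (C4▽).

Let $X\subseteq F$. The order of $t_j$ selects $\{t_j\}$ if $t_j\in X$, and $\min(X,<_{c(j)})$ otherwise. Both sets lie in $C_S(X)$, which proves the Back part. Equality holds in each of two disjoint cases:

- $T\subseteq X$, when both states select $T$;
- for every $i$, some $t_j$ with $c(j)=i$ lies outside $X$.

These cases have probabilities $p^m$ and $\prod_i(1-p^{m_i})$.

Now let $X\subseteq\mathcal M\setminus F$. The believed worlds of $S$ that lie in $F$ belong to $T$. There are thus at most $m$ of them, and $R\cap F=\emptyset$. The order of $t_j$ selects $\min(X,<_{c(j)})\cup(X\cap R)$. Hence

$$C_{S\triangledown_2\phi}(X)=(X\cap R)\cup\bigcup_{i\le\min(k,m)}\min(X,<_i).$$

Since $\min(X,<_i)=\{w_i\}$ whenever $w_i\in X$, this set is contained in $C_S(X)$, with equality if $R\subseteq X$. The latter event has probability $p^{|R|}=\rho_2(k,m)$. ∎

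### Two Lemmas for the Lower Bounds

Let $k\ge2$ and $m\ge1$. Consider the graph with vertices $(i,j)$, where $1\le i\le k$ and $1\le j\le m$. Call $i$ the *type* of $(i,j)$, and join two vertices iff their types differ.

A *$(k,m)$-gadget* is a set $W$ containing two worlds $a_v,x_v$ for each vertex $v$ and one world $y_e$ for each edge $e$. We write $g$ for its size. For $1\le i\le k$, let $\prec_i$ be the transitive closure of the following pairs:

- $y_e\prec_i x_v$ whenever $v\in e$;
- $a_v\prec_i y_{\{u,v\}}$ whenever $\{u,v\}$ is an edge and $u$ does not have type $i$.

Put $D_v=\{a_v\}\cup\{y_e:v\in e\}$. The definition gives two properties.

- **(G1)** If $v$ has type $i$, the set of $\prec_i$-predecessors of $x_v$ is $D_v$.
- **(G2)** For every edge $e=\{u,v\}$ and every $i$, we have $y_e\prec_i x_v$, and at least one of $a_u,a_v$ precedes $y_e$ in $\prec_i$.

An order $<$ on $\mathcal M$ *serves* $v$ in $W$ if $a_v<y_e<x_v$ for all edges $e\ni v$, and no $a_u$ with $u\ne v$ precedes $x_v$.

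For $Z$ disjoint from $W$, states $S$ and $S'$ *agree on $W$ in context $Z$* if

$$C_S(Z\cup U)\cap W=C_{S'}(Z\cup U)\cap W\quad\text{for all }U\subseteq W.$$

**Lemma 1.**

*(a) No order serves two vertices of different types in $W$.*

*(b) Let $S$ have orders $<_1,\dots,<_k$ that restrict to $\prec_1,\dots,\prec_k$ on $W$. Let $S'$ have no believed world in $W$, and let it agree with $S$ on $W$ in context $Z$. Suppose that $v$ has type $i$ and that no element of $Z$ precedes $x_v$ in $<_i$. Then $<^{S'}_s$ serves $v$ for some believed world $s\notin Z$ of $S'$.*

*Proof.* (a) Vertices $u,v$ of different types form an edge $e$. An order serving both would have $a_u<y_e<x_v$, contrary to its serving $v$.

(b) Let $U=W\setminus D_v$. By (G1), $x_v\in C_S(Z\cup U)$. By agreement, $S'$ has an order $<_s$ in which no element of $Z\cup U$ precedes $x_v$. In particular, no $a_u$ with $u\neq v$ does. Faithfulness gives $s<_sx_v$, so $s\notin Z$.

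Take an edge $e=\{u,v\}$. By (G2), $x_v\notin C_S(Z\cup U\cup\{y_e\})$, so agreement forces $y_e<_sx_v$. Also by (G2), $y_e\notin C_S(Z\cup\{a_u,a_v,y_e\})$. Hence some element of $Z\cup\{a_u,a_v\}$ precedes $y_e$ in $<_s$. That element also precedes $x_v$, so it must be $a_v$. ∎

A successor may relate different gadgets arbitrarily, so its errors on them need not be independent. The next lemma shows that errors accumulate nonetheless.

**Lemma 2.** *Let $S$ and $S'$ have at most $h$ orders in total. Let $Z_0,W_1,\dots,W_r$ be disjoint, with $|W_j|=g$ for all $j$. Suppose that, for each $j$, the states fail to agree on $W_j$ in every context $Z$ with $Z_0\subseteq Z\subseteq Z_0\cup\bigcup_{l\ne j}W_l$. Let $X$ be the union of $Z_0$ and a $p$-random subset of $\bigcup_jW_j$. Then, with $q=\min(p,1-p)^g$,*

$$\Pr[C_S(X)=C_{S'}(X)]\le2\exp\!\Big(-\frac{q^2r}{32hg}\Big).$$

*Proof.* For each $j$ and each such $Z$, fix a set $U_j(Z)\subseteq W_j$ that witnesses the failure of agreement. Put $\varepsilon=q/(4hg)$ and $\mu=\varepsilon qr$. Independently of $X$, choose an $\varepsilon$-random subset $I$ of $\{1,\dots,r\}$. Define

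$$Z=X\setminus\bigcup_{j\in I}W_j,\qquad H=|\{j\in I:X\cap W_j=U_j(Z)\}|.$$

Given $I$ and $Z$, the sets $X\cap W_j$ for $j\in I$ are independent, and each equals $U_j(Z)$ with probability at least $q$. Thus $H$ stochastically dominates a binomial variable with parameters $r$ and $\varepsilon q$. By Chernoff's bound,

$$\Pr[H\le\mu/2]\le e^{-\mu/8}.\tag{1}$$

Now fix $X$ with $C_S(X)=C_{S'}(X)$, and fix $j$. For each order of either state and each $z\in W_j$, mark one predecessor of $z$ in $X\setminus W_j$, if there is one. At most $hg$ worlds are marked, and the marking does not depend on $I$.

Suppose that $j\in I$ and that all marked worlds lie in $Z$. Replacing $X$ by $Z\cup(X\cap W_j)$ then changes neither state's selection within $W_j$. The two selections coincide, so $X\cap W_j\ne U_j(Z)$.

Therefore $j$ contributes to $H$ only if $I$ contains both $j$ and the index of another block holding a marked world. This has probability at most $hg\varepsilon^2=\varepsilon q/4$. For our fixed $X$, the expectation of $H$ is thus at most $\mu/4$. By Markov's inequality, $H\le\mu/2$ with probability at least $1/2$ over $I$.

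Combining this with (1) gives $\frac12\Pr[C_S(X)=C_{S'}(X)]\le e^{-\mu/8}$, as required. ∎

### Proof of Theorem 3

If $k=1$, or if $d=2$ and $m\ge k$, then $\rho_d=1$ and any $S,F$ with the required sizes will do. For instance, let each order place its believed world first and relate no other pairs, and let $F$ consist of $m$ worlds that are not believed.

In the remaining cases, choose pairwise disjoint sets $K=\{w_1,\dots,w_k\}$, $T=\{t_1,\dots,t_m\}$ and $(k,m)$-gadgets $W_1,\dots,W_r$, where $r=\lfloor(|\mathcal M|-k-m)/g\rfloor$. The believed worlds of $S$ are those in $K$.

**The case $d=1$.** Let $F=T\cup W_1\cup\dots\cup W_r$. The order $<_i$ puts $w_i$ first, then $F$, and then the remaining worlds. On $F$ it is generated by $\prec_i$ in each gadget, together with the pairs $t_j<_ia_{(i',j)}$ for all $i',j$ and all gadgets.

In every order, each gadget world has a predecessor in $T$, so $C_S(F)=T$. By (G1), the only $<_i$-predecessor of $x_{(i,j)}$ that lies in $F$ outside its own gadget is $t_j$.

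Let $S'$ be any successor. For each gadget $W$, define $c_W:T\to\{1,\dots,k\}$ by letting $c_W(s)$ be the type that $<_s^{S'}$ serves in $W$, or $1$ if it serves no vertex. This is well defined by Lemma 1(a). At least $r/k^m$ gadgets have the same map $c$. Call them *selected*.

For $X\subseteq F$, put $J=T\setminus X$. Suppose that $J\neq\emptyset$ and that some type $i$ is missing from $c(J)$. Choose $t_j\in J$. If the states agreed on a selected gadget $W$ in a context $Z\subseteq F\setminus W$ with $T\setminus Z=J$, then Lemma 1(b), applied to $(i,j)$, would give $s\in J$ with $c(s)=i$. So they agree in no such context.

Condition on the part of $X$ outside the selected gadgets. For every $J$ of the kind just considered, Lemma 2 with $h=k+m$ bounds the conditional probability of $C_S(X)=C_{S'}(X)$ by

$$\eta=2\exp\!\Big(-\frac{q^2r}{32(k+m)g\,k^m}\Big).$$

In all other cases $J$ is empty or meets every class $c^{-1}(i)$. Hence

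$$\sigma_1\le p^m+\prod_{i=1}^k\big(1-p^{|c^{-1}(i)|}\big)+\eta.$$

The product is largest when the classes are balanced, because for $a\ge b+2$,

$$(1-p^{a-1})(1-p^{b+1})-(1-p^a)(1-p^b)=(1-p)(p^b-p^{a-1})\ge0.$$

Thus $\sigma_1\le\rho_1(k,m)+\eta$.

**The case $d=2$, with $m<k$.** Let $F=\{w_1,\dots,w_m\}$. The order $<_i$ puts $w_i$ first, then the gadgets, and then the remaining worlds. Each gadget is ordered by $\prec_i$, and different gadgets are incomparable. Faithfulness gives $C_S(F)=F$, so a successor has $m$ orders.

Suppose that $X\subseteq\mathcal M\setminus F$ omits one of $w_{m+1},\dots,w_k$. Then $w_i\notin X$ for at least $m+1$ indices $i$. By Lemma 1, agreement on a gadget in a context $Z$ with $Z\cap K=X\cap K$ would require $m+1$ different orders of the successor, which is impossible. Conditioning on $X$ outside the gadgets and applying Lemma 2 gives $\sigma_2\le p^{k-m}+\eta$.

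In both cases $r$ grows linearly with $|\mathcal M|$, while $k,m,g,q$ are fixed. So there is $\gamma>0$ with $\eta\le e^{-\gamma|\mathcal M|}$ for all large $|\mathcal M|$. ∎

### Proof of Theorem 4

Let $K=\{w_1,\dots,w_k\}$ be the believed worlds. Put $b=\lfloor k/4\rfloor$, and take a set $N$ of $2b$ further worlds. For each $b$-element subset $A$ of $N$, take $r$ fresh $(k,1)$-gadgets, called the *$A$-gadgets*. We choose $r$ large in terms of $k$.

The order $<_i$ puts $w_i$ first, then a layer consisting of $N$ and all gadgets, and then the remaining worlds. In the middle layer, each gadget is ordered by $\prec_i$, every element of $A$ precedes every world of every $A$-gadget, and no other pairs are related.

In a uniformly random pair $X\subseteq F$, each world independently lies in $X$, $F\setminus X$ or $\mathcal M\setminus F$, with probability $1/3$ each. Consider these events:

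1. $|N\setminus F|<b$;
2. $|N\setminus X|\ge b$;
3. $|K\setminus F|>k/4>|N\cap(F\setminus X)|$;
4. for every $A$, at least $\frac r2(2/3)^g$ of the $A$-gadgets lie inside $F$.

The four cardinalities in events 1–3 have means $2b/3$, $4b/3$, $k/3$ and $2b/3\le k/6$, respectively. By Hoeffding's inequality, events 1–3 hold except with probability $e^{-\Omega(k)}$. For fixed $k$, the probability of event 4 tends to $1$ as $r\to\infty$.

Condition on values of $F$ and $X\cap(K\cup N)$ that satisfy all four events, and let $S'$ be the operator's successor for $F$. By event 1, $F$ meets every $A$, so $C_S(F)\subseteq F\cap(K\cup N)$. In particular, $S'$ has at most $2k$ believed worlds, none of them in a gadget. By event 3, the number of them outside $X$ is at most

$$|K\cap(F\setminus X)|+|N\cap(F\setminus X)|<|K\setminus X|.$$

By event 2, some $A$ is disjoint from $X$. Consider an $A$-gadget and a context that coincides with $X$ on $K\cup N$. By Lemma 1, agreement there would require a different believed world of $S'$ outside $X$ for each $w_i\notin X$. We have just seen that there are too few.

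Condition further on $X$ outside the $A$-gadgets contained in $F$, and apply Lemma 2 to those gadgets with $p=1/2$ and $h=3k$. By event 4, the conditional probability of $C_S(X)=C_{S'}(X)$ tends to $0$ as $r\to\infty$, uniformly over the conditioning and the successor. For large $r$, the total probability is therefore $e^{-\Omega(k)}$. ∎

### Proof of Theorem 5

We first reduce compatibility to a one-step condition.

**Lemma 3.** *A state is compatible iff it has an exact successor for every nonempty $F$.*

*Proof.* Necessity is immediate. For sufficiency, let $\mathcal H$ be the set of all collections with the stated property, together with the empty collection. Since $\rho_1(1,m)=1$, Theorem 2 shows that $\mathcal H$ contains every collection with one order. It remains to find, for consistent $S\in\mathcal H$ and nonempty $F$, an exact successor that lies in $\mathcal H$.

Fix a linear order $\lambda$ on $\mathcal M$. Take an exact successor, keep its orders on $F$, and let the other worlds follow $F$ in the order $\lambda$. The resulting successor $S'$ is still exact. It selects $C_S(X\cap F)$ from any $X$ that meets $F$, and the $\lambda$-first element from any other nonempty $X$.

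Let $G$ be nonempty. If $G\cap F=\emptyset$, moving the first element of $G$ to the front of $\lambda$ gives an exact successor of $S'$ for $G$. Otherwise, take an exact successor of $S$ for $G\cap F$, keep its orders on $G\cap F$, and let the other worlds follow in the order $\lambda$. This collection is indexed by $C_S(G\cap F)=C_{S'}(G)$ and makes the same selections as $S'$ on subsets of $G$. Hence $S'\in\mathcal H$. ∎

This also proves the assertion about one believed world.

**Membership.** For $z\in F$, each order determines the set of predecessors of $z$ in $F$. A state selects $z$ from $X\subseteq F$ iff $z\in X$ and one of these sets is disjoint from $X$. A successor is therefore exact iff, for every $z\in F$, each predecessor set in either state includes a predecessor set in the other. Necessity follows by taking $X$ to be the complement in $F$ of the given set. This test runs in polynomial time, which gives membership in NP and, by Lemma 3, in $\Pi_2^p$.

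**Guarded formulas.** A *guarded formula* $\Phi$ over variables $V$ is a set of clauses. Each clause $P$ has a sign, a cyclically ordered set $\mathrm{var}(P)\subseteq V$ of at least two variables, and a set of *guards* $\mathrm{gd}(P)\subseteq V\setminus\mathrm{var}(P)$. A positive clause is satisfied by a true member of $\mathrm{var}(P)$, and a negative clause by a false member.

Clauses $P,Q$ *clash* if their signs differ and $\mathrm{var}(P)\cap\mathrm{var}(Q)\ne\emptyset$. For clashing clauses, we require $\mathrm{var}(P)\cup\mathrm{gd}(P)$ and $\mathrm{var}(Q)\cup\mathrm{gd}(Q)$ to have exactly one common element. For $V'\subseteq V$, put

$$\Phi[V']=\{P:\mathrm{var}(P)\subseteq V',\ \mathrm{gd}(P)\cap V'=\emptyset\}.$$

**The state of a guarded formula.** The state $S$ has believed worlds $w_+$ and $w_-$. The set $E$ of other worlds consists of:

- the variables in $V$;
- a world $y_{PQ}=y_{QP}$ for each clashing pair, these worlds forming a set $Y$;
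- a world $x_P$ for each clause.

We add unused variables until $|\mathcal M|$ is a power of two. Let $\mathrm{supp}(P)$ consist of $\mathrm{var}(P)$, $\mathrm{gd}(P)$ and all worlds $y_{PQ}$. For $y=y_{PQ}$, let $n_P(y)$ be the variable that follows the shared variable in the cyclic order of $P$. The requirement on clashes gives

$$n_P(y_{PQ})\notin\mathrm{supp}(Q).\tag{2}$$

The order $<_+$ puts $w_+$ first and $w_-$ last. Within $E$, predecessors are as follows:

- a variable has none;
- $y\in Y$ has only $n_P(y)$, where $P$ is its positive clause;
- $x_P$ has $\mathrm{supp}(P)$ if $P$ is positive, and $V\cup Y$ if $P$ is negative.

The order $<_-$ is defined with the signs exchanged. Both relations are transitive. From a set $X\subseteq E$, the state $S$ selects every variable in $X$. It selects $y=y_{PQ}\in X$ iff $X$ omits $n_P(y)$ or $n_Q(y)$. It selects $x_P\in X$ iff $X\cap\mathrm{supp}(P)=\emptyset$.

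**Lemma 4.**

*(a) If $\Phi[V']$ is unsatisfiable, then $S$ has no exact successor for*

$$F(V')=V'\cup\{y_{PQ}:P,Q\in\Phi[V']\text{ clash}\}\cup\{x_P:P\in\Phi[V']\}.$$

*(b) If $\emptyset\ne F\subseteq E$ and $\Phi[F\cap V]$ is satisfiable, then $S$ has an exact successor for $F$.*

*(c) If $F\not\subseteq E$, then $S$ has an exact successor for $F$.*

*Proof.* (a) Write $F=F(V')$, so that $C_S(F)=V'$. Suppose that $(<_t)_{t\in V'}$ is exact. For $P\in\Phi[V']$, the state $S$ selects $x_P$ from $F\setminus\mathrm{supp}(P)$. So, for some $t(P)\in V'$, all $<_{t(P)}$-predecessors of $x_P$ in $F$ lie in $\mathrm{supp}(P)$. By faithfulness, $t(P)\in\mathrm{supp}(P)\cap V'=\mathrm{var}(P)$.

Suppose that $P,Q$ have opposite signs and $t(P)=t(Q)=t$. Then they clash. Let $y=y_{PQ}$. Exactness on $\{y,x_P\}$ and $\{y,x_Q\}$ gives $y<_tx_P$ and $y<_tx_Q$. Exactness on $\{y,n_P(y),n_Q(y)\}$ gives, without loss of generality, $n_P(y)<_ty$. Thus $n_P(y)<_tx_Q$, which contradicts (2) and the choice of $t(Q)$.

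We may therefore make $t(P)$ true for each positive $P$ and false for each negative $P$. This satisfies $\Phi[V']$, a contradiction.

(b) Fix a satisfying assignment and let $T=C_S(F)$. If $x_P\in F\setminus T$, then $\mathrm{supp}(P)$ meets $F$. For each such $P$, choose $\mathrm{host}(P)\in\mathrm{supp}(P)\cap T$ by the first rule that applies.

1. If $F$ contains a guard of $P$, choose that guard.
2. If $\mathrm{var}(P)\subseteq F$, then $P\in\Phi[F\cap V]$. Choose a variable that satisfies $P$.
3. If some $y\in\mathrm{supp}(P)\cap Y\cap F$ has $n_P(y)\notin F$, choose $y$.
4. Otherwise $F$ contains some but not all of $\mathrm{var}(P)$. Choose a member of $\mathrm{var}(P)\cap F$ whose cyclic successor is outside $F$.

We claim that, for $y=y_{PQ}\in F\setminus T$, the clauses $P$ and $Q$ do not have the same host. Their supports share only $y$ and one variable $v$. Since $y\notin T$, a common host would have to be $v$. Rules 1 and 3 cannot choose $v$. Nor can rule 4, since $n_P(y),n_Q(y)\in F$. Rule 2 cannot choose $v$ for both clauses, since their signs differ. This proves the claim.

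For $t\in T$ and such a $y$, define

$$\mathrm{route}_t(y)=\begin{cases}n_P(y)&\text{if }t=n_P(y)\text{ or }t=\mathrm{host}(P),\\ n_Q(y)&\text{if }t=n_Q(y)\text{ or }t=\mathrm{host}(Q),\end{cases}$$

and choose either value if neither case applies. The two cases are exclusive, by (2) and the claim.

The order $<_t$ puts $t$ first and puts $\mathcal M\setminus F$ after $F$. Its further pairs are these:

- each $y\in Y\cap(F\setminus T)$ is preceded by $\mathrm{route}_t(y)$;
- each $x_P\in F\setminus T$ is preceded by $\mathrm{supp}(P)\cap F$ if $t=\mathrm{host}(P)$, and by $(V\cup Y)\cap F$ otherwise.

For transitivity, the only case to check is $\mathrm{route}_t(y)<_ty<_tx_P$ with $t=\mathrm{host}(P)$. In that case $\mathrm{route}_t(y)=n_P(y)\in\mathrm{supp}(P)\cap F$, as required.

We now compare selections from $X\subseteq F$. Both states select all of $T\cap X$. For $y=y_{PQ}\in F\setminus T$, every new predecessor set contains $n_P(y)$ or $n_Q(y)$. Both singletons occur as predecessor sets, for $t=n_P(y)$ and $t=n_Q(y)$. For $x_P\in F\setminus T$, every new predecessor set includes $\mathrm{supp}(P)\cap F$, with equality for $t=\mathrm{host}(P)$. So the two states select the same worlds.

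(c) By symmetry, let $w_+\in F$. The case $F=\{w_+\}$ is trivial. Otherwise $C_S(F)$ is the disjoint union of $\{w_+\}$ and $\min(F,<_-)$. Let $w_+$ keep $<_+$. By Theorem 2, the state with the single order $<_-$ has an exact successor for $F$. Give its orders to the worlds of $\min(F,<_-)$. The combined collection is exact. ∎

By Lemmas 3 and 4, $S$ is compatible iff $\Phi[V']$ is satisfiable for every $V'\subseteq V$.

**Hardness.** We reduce from the truth of $\forall\vec u\,\exists\vec z\,\theta$ with $\theta$ in 3-CNF, which is $\Pi_2^p$-complete (Stockmeyer 1976). We may assume that each clause mentions three distinct variables. Introduce a variable $v_\ell$ for each literal $\ell$. Let $\Phi$ contain:

- the positive clause $\{v_{\ell_1},v_{\ell_2},v_{\ell_3}\}$ for each clause $\ell_1\lor\ell_2\lor\ell_3$ of $\theta$;
- the negative clause $\{v_\ell,v_{\neg\ell}\}$ for each complementary pair of literals;
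- for each universal literal $\ell$, the negative clauses $\{v_\ell,b_\ell\}$ and $\{v_\ell,b'_\ell\}$ and the positive clause $P_\ell=\{b_\ell,b'_\ell\}$, where $b_\ell,b'_\ell$ are fresh.

The only guards are $\mathrm{gd}(P_{\neg u})=\{b_u\}$, for each universal variable $u$. Cyclic orders are arbitrary. Clashing clauses share one variable, and no clause that clashes with $P_{\neg u}$ mentions $b_u$. So $\Phi$ is a guarded formula.

Suppose that the quantified formula is true, and let $V'\subseteq V$. Make each universal $u$ true iff $b_u\notin V'$, and extend this assignment to a model of $\theta$. Give $v_\ell$ the value of $\ell$, and give $b_\ell,b'_\ell$ the opposite value. The only unsatisfied clauses are the $P_\ell$ for true universal literals $\ell$. None of these lies in $\Phi[V']$: if $\ell=u$, its variable $b_u$ is absent, and if $\ell=\neg u$, its guard $b_u$ is present.

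Conversely, suppose that every $\Phi[V']$ is satisfiable. Given an assignment to $\vec u$, let $V'=V\setminus\{b_u:u\text{ is true}\}$, and take a model of $\Phi[V']$. For every false universal literal $\ell$, all three of its clauses lie in $\Phi[V']$, and they force $v_\ell$ to be false. Give each existential $z$ the value of $v_z$. By the clauses for complementary pairs, every literal $\ell$ with $v_\ell$ true is now true. Hence $\theta$ holds.

The state $S$ has two believed worlds and is constructed in polynomial time. This proves item 2.

Finally, apply the construction with no universal variables. There are then no guards, so $\Phi[V']\subseteq\Phi[V]=\Phi$ and $F(V)=E$. If $\theta$ is satisfiable, $S$ is compatible. If it is not, $S$ has no exact successor for $E$. This proves item 1. For item 3, run the supposed algorithm on $S$ and $E$ for its polynomial time bound, and test its output for exactness. The test succeeds iff $\theta$ is satisfiable. ∎
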